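\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\rbb{\mathbb{R}}
\def\ii{{\pmb i}}
\def\Ha{\mathcal{H}_a}
\def\Ho{\mathcal{H}_o}
\def\Dom{\mathcal{D}}

\title{\LARGE \bf A Short Convergence Proof for Petersen's Direct Coupling
Coherent Quantum Observer for a Single Qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Petersen's theorem that a harmonic oscillator
with a positive definite Hamiltonian, coupled with the correct gain to one
variable of a qubit with zero Hamiltonian, estimates that variable in time
average. Two differentiations show that the estimation error satisfies the scalar
equation of simple harmonic motion, so no matrix exponential or norm estimate is
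needed. A separate short argument shows that, on states of finite energy, the
averaged error of the coupled system tends to zero for any constant qubit
Hamiltonian.
\end{abstract}

\section{Introduction}
A coherent quantum observer is a quantum system whose output follows a variable
of a quantum plant without any measurement being made. The paper \cite{P1}
introduced observers which interact with a linear plant only through a coupling
Hamiltonian. The resulting system is closed, and convergence is understood in
time average. The paper \cite{P2} constructed such an observer for a qubit, and
its main theorem is the subject of the present paper.

In \cite{P2}, the nonlinear equation of the qubit is derived and used to show that
the estimated variable is constant. The observer equation is then solved by
variation of constants. Finally, a conserved quadratic form is used to bound a
matrix exponential, and the integral of this exponential is computed and
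estimated. The papers \cite{P3,PH}, on observer networks and on larger linear
plants, replace variation of constants by a shift to the steady state. This gives
the shortest earlier argument known to us, but it retains both estimates. Also,
the paper \cite{P4} treats an oscillatory linear plant and a diagonal observer
Hamiltonian matrix, and there the exponential is evaluated in sines and cosines.

In this paper, we do not solve for the state of either the plant or the observer.
Under the hypotheses of \cite{P2}, the scalar error $\tilde z$ satisfies
$\ddot{\tilde z}=-\omega^2\tilde z$ with $\omega>0$, and the theorem follows at
once. The physical picture is a standard one: a constant force moves the center
of an oscillator and leaves its frequency unchanged. Such a qubit dependent
displacement underlies longitudinal qubit readout; e.g., see \cite{DBB}.

We then show, independently, that the averaged error still tends to zero on states
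of finite energy when the qubit Hamiltonian is nonzero, although the estimated
variable need no longer be constant. For this we borrow the idea of the virial and
hypervirial theorems, that the derivative of a bounded quantity has zero time
average; see \cite{HIR}. Related identities for stationary states of a qubit
coupled to an oscillator are used in \cite{MNMM}.

\section{Quantum Systems}
We use the model and notation of \cite{P2}. The plant is a qubit with variables
$x_p=(\sigma_1,\sigma_2,\sigma_3)^T$, which at time zero are the Pauli matrices on
$\mathbb{C}^2$. Its Hamiltonian is $r_p^Tx_p$ with $r_p\in\rbb^3$, and the variable
of interest is $z_p=C_px_p$ with $C_p\in\rbb^{1\times3}$. In isolation, the plant
obeys $\dot x_p=A_px_p=2r_p\times x_p$, so $A_p=0$ means $r_p=0$.

The observer is an oscillator on $L^2(\rbb)$ with variables
$x_o=(x_{o1},x_{o2})^T=(q,p)^T$. These commute with the plant variables and satisfy
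\begin{equation}\label{ccr}
[x_{oj},x_{ok}]=2\ii J_{jk},\qquad
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\end{equation}
Its Hamiltonian is $\Ho=\frac12x_o^TR_ox_o$ with $R_o\in\rbb^{2\times2}$ symmetric,
and its output is $z_o=C_ox_o$ with $C_o\in\rbb^{1\times2}$.

\section{Direct Coupling Coherent Quantum Observers}
A matrix $R_c\in\rbb^{3\times2}$ couples the two systems through the total
Hamiltonian
\begin{equation}\label{ham}
\Ha=r_p^Tx_p+x_p^TR_cx_o+\tfrac12x_o^TR_ox_o .
\end{equation}
Each variable evolves as $y(t)=e^{\ii t\Ha}y(0)e^{-\ii t\Ha}$; i.e.,
$\dot y=-\ii[y,\Ha]$. This conjugation preserves products and fixes $\Ha$, so the
commutation relations and (\ref{ham}) hold for the variables at any common time.
By (\ref{ccr}),
\[
[x_{oj},x_{ok}x_{ol}]=2\ii\,(J_{jk}x_{ol}+J_{jl}x_{ok}).
\]
Taking the commutator of $x_o$ with each term of (\ref{ham}) therefore gives the
observer equation
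\begin{equation}\label{obs}
\dot x_o=2J\,(R_ox_o+R_c^Tx_p).
\end{equation}

\begin{definition}[\cite{P2}]
Write $\tilde z=z_p-z_o$ for the estimation error. The triple $(R_o,R_c,C_o)$ is a
{\em direct coupled linear quantum observer} for the plant if
\begin{equation}\label{conv}
\lim_{T\to\infty}\frac1T\int_0^T\tilde z(t)\,dt=0 .
\end{equation}
\end{definition}

The argument of \cite{P2} gives (\ref{conv}) {\em coefficientwise}: the average is
a linear combination of $z_p(0)$, $q(0)$, $p(0)$ whose scalar coefficients tend to
zero. We prove the theorem in this same sense. It implies convergence in norm when
the average is applied to any vector in the common domain $\Dom$ of $q(0)$ and
$p(0)$. The unit vectors in $\Dom$ are called {\em states of finite energy}.

\section{Convergence of the Direct Coupling Coherent Quantum Observer}
The hypotheses of \cite{P2} are that $r_p=0$ and, for some $\beta\in\rbb^2$,
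\begin{equation}\label{hyp}
R_c=C_p^T\beta^T,\qquad R_o>0,\qquad C_oR_o^{-1}\beta=-1 .
\end{equation}
Then $\Ha=z_p\beta^Tx_o+\frac12x_o^TR_ox_o$. The operator $z_p$ commutes with
itself and with $x_o$, and hence with $\Ha$. Thus
\[
\dot z_p=0,\qquad \dot x_o=2J(R_ox_o+\beta z_p).
\]
Let $\omega=2\sqrt{\det R_o}>0$. The formula for the inverse of a symmetric
$2\times2$ matrix reads $4JR_oJ=-\omega^2R_o^{-1}$. A second differentiation now
gives
\begin{align}
\ddot{\tilde z}&=-4C_oJR_oJ\,(R_ox_o+\beta z_p)\nonumber\\
&=\omega^2\,(C_ox_o+C_oR_o^{-1}\beta z_p)=-\omega^2\tilde z.\label{shm}
\end{align}
Hence
$\tilde z(t)=\tilde z(0)\cos\omega t+\omega^{-1}\dot{\tilde z}(0)\sin\omega t$, and
\begin{equation}\label{avg}
\frac1T\int_0^T\tilde z(t)\,dt
=\frac{\sin\omega T}{\omega T}\,\tilde z(0)
+\frac{1-\cos\omega T}{\omega^2T}\,\dot{\tilde z}(0).
\end{equation}
Here $\tilde z(0)$ and $\dot{\tilde z}(0)$ are fixed linear combinations of
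$z_p(0)$, $q(0)$, $p(0)$, and both fractions tend to zero. This completes the proof
of the following result, which contains Theorem~1 of \cite{P2}.

\begin{theorem}\label{T1}
Suppose that $A_p=0$ and that (\ref{hyp}) holds. Then $(R_o,R_c,C_o)$ is a direct
coupled linear quantum observer for the qubit, with (\ref{conv}) holding
coefficientwise. Moreover, $z_p$ is constant and the averaged error is given
exactly by (\ref{avg}).
\end{theorem}

\begin{remark}
By (\ref{avg}), the average of $z_o$ over $[0,T]$ equals $z_p(0)$ exactly whenever
$T$ is a positive integer multiple of $\pi/\sqrt{\det R_o}$. One period of the
oscillator is therefore enough.
\end{remark}

We next turn to an extension, on which Theorem~\ref{T1} does not depend. Let
$r_p\in\rbb^3$ be arbitrary, and weaken (\ref{hyp}) to
\begin{equation}\label{hyp2}
R_o>0,\qquad C_oR_o^{-1}R_c^T=-C_p .
\end{equation}
Multiplying (\ref{obs}) by $K=\frac12C_oR_o^{-1}J$ and using $J^2=-I$ shows that the
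error is a derivative: $\tilde z=K\dot x_o$. Consequently,
\begin{equation}\label{tel}
\frac1T\int_0^T\tilde z(t)\,dt=\frac1T\,K\big(x_o(T)-x_o(0)\big).
\end{equation}

To bound $x_o$, fix a unit vector $\psi\in\Dom$ with mean energy
$E=\langle\psi,\Ha\psi\rangle$, understood as a quadratic form; the standard domain
facts are recorded in the Appendix. Put
\[
N(t)^2=\|q(t)\psi\|^2+\|p(t)\psi\|^2 .
\]
Let $\lambda>0$ be the least eigenvalue of $R_o$, and let $b$ be the Frobenius norm
of $R_c$. For $a\in\rbb^3$, the Pauli matrices satisfy $(a^Tx_p)^2=\|a\|^2I$, so
$\|a^Tx_p(t)\psi\|=\|a\|$. Evaluating (\ref{ham}) at time $t$ and applying the
Cauchy--Schwarz inequality to its first two terms gives
\[
E\ge-\|r_p\|-bN(t)+\tfrac12\lambda N(t)^2 .
\]
Thus, for all $t$,
\begin{equation}\label{M}
N(t)\le M:=\frac{b+\sqrt{b^2+2\lambda(E+\|r_p\|)}}{\lambda}.
\end{equation}
Since $\|Kx_o(t)\psi\|\le\|K\|N(t)$ and $2\|K\|=\|C_oR_o^{-1}\|$, equation
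(\ref{tel}) yields our second result.

\begin{theorem}\label{T2}
Let $r_p\in\rbb^3$ be arbitrary and suppose that (\ref{hyp2}) holds. Then for every
state $\psi$ of finite energy and every $T>0$,
\[
\Big\|\frac1T\int_0^T\tilde z(t)\psi\,dt\Big\|\le\frac{\|C_oR_o^{-1}\|\,M}{T},
\]
where $M$ is given by (\ref{M}). In particular, (\ref{conv}) holds on every such
state.
\end{theorem}

\begin{remark}
Theorem~\ref{T2} compares $z_o(t)$ with the variable $z_p(t)$ of the {\em coupled}
plant. It does not assert that the observer leaves this variable undisturbed, or
that the average of $z_o$ recovers $z_p(0)$.
\end{remark}

\section{Illustrative Example}
The example simulated in \cite{P2} has $r_p=0$, $C_p=[1~0~0]$, $R_o=I$, $C_o=[1~0]$
and $\beta=[-1~0]^T$. Here $\tilde z=\sigma_1-q$ and
\[
\dot\sigma_1=0,\qquad\dot q=2p,\qquad\dot p=2(\sigma_1-q).
\]
So $\dot{\tilde z}=-2p$ and $\ddot{\tilde z}=-4\tilde z$, in agreement with
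(\ref{shm}). Formula (\ref{avg}) becomes
\begin{align*}
\frac1T\int_0^Tq(t)\,dt={}&\Big(1-\frac{\sin2T}{2T}\Big)\sigma_1(0)
+\frac{\sin2T}{2T}\,q(0)\\
&+\frac{1-\cos2T}{2T}\,p(0).
\end{align*}
These are the three averaged coefficient functions of $q$ plotted in \cite{P2}. At
$T=\pi$ they equal $1$, $0$ and $0$.

Now keep this observer and let $r_p$ be arbitrary. Then $\sigma_1$ may vary, but
the identity $\sigma_1-q=\frac12\dot p$ persists. Take $\psi$ to be the product of
any qubit state vector and the oscillator ground state, in which $q$ has mean $0$
and $q^2$, $p^2$ have mean $1$. Then $\lambda=b=1$ and $E\le1+\|r_p\|$, so
Theorem~\ref{T2} gives
\[
\Big\|\frac1T\int_0^T\big(\sigma_1(t)-q(t)\big)\psi\,dt\Big\|
\le\frac{1+\sqrt{3+4\|r_p\|}}{T}.
\]

\section{Conclusions}
Under the hypotheses of \cite{P2}, the estimation error is a sinusoid, and two
differentiations suffice to see this. The convergence theorem follows without the
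equation of motion of the qubit, a solution formula for the observer state, or any
norm estimate. For a nonzero qubit Hamiltonian, the error is still the derivative
of an observer quadrature, and so its time average tends to zero on states of
finite energy.

\section*{Appendix: Operator Domains}
In \cite{P2}, the Heisenberg equations are taken as the model and domains are not
discussed. For completeness, we recall why these equations hold on $\Dom$ when
$R_o>0$. Give $\Dom$ the norm $(\|\psi\|^2+\|q\psi\|^2+\|p\psi\|^2)^{1/2}$. The
oscillator Hamiltonian $\Ho$ is self-adjoint, its form domain is $\Dom$, and the
space $\mathcal S$ of $\mathbb{C}^2$-valued Schwartz functions is a core for it.
Since
\[
\|q\psi\|^2+\|p\psi\|^2\le2\lambda^{-1}\langle\psi,\Ho\psi\rangle
\le2\lambda^{-1}\|\psi\|\,\|\Ho\psi\|,
\]
the perturbation $\Ha-\Ho$ has relative bound zero with respect to $\Ho$, both as
an operator and as a form. The Kato--Rellich theorem \cite[Theorem X.12]{RS} states
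that a symmetric perturbation of relative bound less than one preserves
self-adjointness, the domain, cores and boundedness below. The form bound then
shows that $\Ha$ also has form domain $\Dom$. By the spectral theorem,
$\psi\mapsto\psi_t=e^{-\ii t\Ha}\psi$ is a strongly continuous group on $\Dom$ which
conserves the mean energy.

For $\phi,\psi$ in the operator domain of $\Ha$ and $y\in\{q(0),p(0)\}$,
\[
\frac{d}{dt}\langle\phi_t,y\psi_t\rangle
=\ii\langle\Ha\phi_t,y\psi_t\rangle-\ii\langle y\phi_t,\Ha\psi_t\rangle .
\]
The right side is continuous in the graph norm of $\Ha$, so it is determined by the
commutator computed on $\mathcal S$. Integrating in $t$ and extending by density
gives (\ref{obs}) on $\Dom$ in integral form. The integrand is continuous, so the
differential form holds as well. Finally, in the setting of Theorem~\ref{T1}, the
bounded operator $z_p(0)$ preserves the core $\mathcal S$ and commutes with $\Ha$
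there, so it commutes with $e^{-\ii t\Ha}$.

\end{document}
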